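# Polynomial-depth QAOA is near-optimal among narrow quantum circuits for random Max-$k$-XOR at large clause density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Quantum Approximate Optimization Algorithm (QAOA) at polynomial depth on Max-$k$-XOR and Max-Cut over Erdős–Rényi hypergraphs with $n$ variables and large constant clause density $\alpha$. Call an algorithm *narrow* if it is a polynomial-size unitary circuit on $n+o(n)$ qubits with read access to the instance. For every narrow algorithm, we give a polynomial-length list of angles, fixed before the instance is drawn, with which the standard QAOA matches its asymptotic expected satisfying fraction up to $e^{-c\alpha k}$. The QAOA with such angles is itself narrow, so it is near-optimal in this class. As a consequence, extending the known log-depth obstructions for the QAOA to all polynomial depths would separate NP from logarithmic space.

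## 1 Introduction

The limitations of the QAOA [FGG14] on sparse random constraint satisfaction problems (CSPs) come from its light cone. Up to depth $\epsilon\log n$, a qubit sees a vanishing part of the instance, and the overlap gap property then bounds the quality of the output [FGG20, CLSS22]. Chen, Huang, and Marwaha [CHM23] showed that a classical algorithm meets this bound for even predicates at large clause density, assuming that an extended Parisi functional has a minimizer. In that setting, any advantage for the QAOA must come from deeper circuits.

Much less is known once the light cone covers the instance. Goh and Müller [GM26] ask what depth the QAOA needs to cross the overlap gap threshold, and study the question numerically for lack of analytic tools. The ansatz looks very rigid. Every pulse acts on all variables or on all clauses at once, there are no ancillas, and angles fixed in advance carry no information about the instance.

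We show that on random Max-$k$-XOR and Max-Cut at large density, this rigidity costs only a polynomial factor in depth and a loss in value that is exponentially small in the average degree. Up to that loss, the QAOA with fixed angles does as well as *any* polynomial-size circuit on essentially the same number of qubits.

### 1.1 Background

For $e\subseteq[n]$ and $x\in\{\pm1\}^n$, write $\chi_e(x)=\prod_{v\in e}x_v$.

**Definition 1.1 (Random instance).** Fix $k\ge2$ and $\alpha>0$. An instance of *random Max-$k$-XOR* is a uniformly random list $E$ of $m=\lfloor\alpha n\rfloor$ distinct $k$-subsets of $V=[n]$, with independent uniform signs $s_e\in\{\pm1\}$. An assignment $x$ satisfies $e$ if $s_e\chi_e(x)=1$. In *random Max-Cut*, $k=2$ and every sign is $-1$.

Random Max-$k$-XOR is the model $\mathsf{CSP}_f(\alpha)$ of [CHM23] for the parity predicate, conditioned on having no repeated variable within a clause and no repeated variable set. This event has probability bounded away from zero.

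With angles $\gamma,\beta\in\mathbb R^p$, the depth-$p$ QAOA prepares
$$e^{-i\beta_p\sum_vX_v}e^{-i\gamma_pC}\cdots e^{-i\beta_1\sum_vX_v}e^{-i\gamma_1C}|+\rangle^{\otimes n},\qquad C=\sum_{e\in E}\frac{1+s_e\prod_{v\in e}Z_v}{2},$$
and measures in the computational basis. A *schedule* is a choice of depth and angles for each $n$, independent of the instance. The *value* $\mathrm{val}(\cdot)$ of a schedule or algorithm is the $\liminf$, as $n\to\infty$, of its expected fraction of satisfied clauses.

For even $k\ge4$ and large $\alpha$, schedules of depth at most $c(\alpha)\log n$ fall short of the optimum by order $1/\sqrt\alpha$ [CGPR19, CLSS22]. The quantitative bound matched in [CHM23] is due to [HS22, JMSS23].

### 1.2 Statement of results

**Definition 1.2 (Narrow algorithm).** A *narrow algorithm* is a sequence, not necessarily uniform, of polynomial-size circuits on $n+o(n)$ qubits. Each gate is an arbitrary two-qubit unitary, or is $X^b$ for a specified bit $b$ of the binary description of the instance. The circuit starts in $|0\cdots0\rangle$, and its output is the measurement of the first $n$ qubits.

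This class contains the QAOA with any fixed polynomial-size mixers and initial state, and Trotterized polynomial-time annealing. By reversible simulation [Ben89], it also contains every classical polynomial-time algorithm with $o(n/\log n)$ bits of work space and a fixed read-only random tape. The definition does not allow qubit resets or an outer training loop.

**Theorem 1.3.** *There are absolute constants $\alpha_0,c>0$ such that the following holds for all $k\ge2$ and $\alpha\ge\alpha_0$, on random Max-$k$-XOR and on random Max-Cut. For every narrow algorithm $\mathcal A$, there is a schedule $\mathcal Q$ of polynomial depth with*
$$\mathrm{val}(\mathcal Q)\ge\mathrm{val}(\mathcal A)-e^{-c\alpha k}.$$
*Conversely, every schedule of polynomial depth is a narrow algorithm.*

The loss is negligible on the scale $1/\sqrt\alpha$ at which algorithms are compared. So if any narrow algorithm has a quantum advantage on that scale, the standard QAOA has one too. The proof samples the angles in polynomial time from the circuits of $\mathcal A$. The exponent of the depth depends on $k$, $\alpha$, and $\mathcal A$, and is far too large for practical use.

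The theorem explains why the known obstructions are hard to extend. Let $\mathsf{SC}\supseteq\mathsf L$ be the class of languages decidable simultaneously in polynomial time and polylogarithmic space.

**Corollary 1.4 (A barrier to lower bounds).** *Suppose that for some $k\ge2$ and $\alpha\ge\alpha_0$, every polynomial-depth schedule has value more than $e^{-c\alpha k}$ below that of exhaustive search. Then $\mathsf{NP}\not\subseteq\mathsf{SC}$, and in particular $\mathsf{NP}\ne\mathsf L$.*

When the arity is large compared with the density, additional depth provably helps.

**Corollary 1.5 (Crossing the overlap gap barrier).** *Fix $\alpha\ge\alpha_0$ and $\epsilon>0$. For all sufficiently large $k$ there is $c'>0$ such that, on random Max-$k$-XOR, every schedule of depth at most $c'\log n$ has value at most $\frac12+\epsilon$, while some polynomial-depth schedule has value at least $\frac12+\frac1{2\alpha}-\epsilon$.*

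The proof also covers angles that depend on the instance, although it gives no efficient way to find them.

**Corollary 1.6 (Trained angles).** *For $k\ge2$ and $\alpha\ge\alpha_0$ there is a polynomial $p(n)$ such that the depth-$p(n)$ QAOA, with the best angles for each instance, has value within $e^{-c\alpha k}$ of exhaustive search.*

### 1.3 Proof overview

We build a quantum computer inside an unknown instance, using exact identities between pulses.

1. **Addressing (Section 3).** Global pulses can detect whether a node has an odd number of neighbors in a previously defined set. Iterating this test gives every node of a large core a unique name of $O(\log n)$ bits. Some nodes outside the core cannot be told apart, so we also certify which names are safe to use.
2. **Control (Section 4).** We elect one variable and build a two-qubit processor next to it. The processor gains controlled access to almost every node, and can query the hypergraph without disturbing the state.
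3. **Storage (Sections 4.5 and 5.1).** For $k\ge3$, the pulses supply products of $Z$ operators over clauses, and isolating a single variable requires linear algebra. We perform it reversibly in a small memory, which exposes almost $n$ logical qubits.
4. **Input (Section 5.2).** The algorithm $\mathcal A$ may be unstable, so we cannot simply hand it the visible part of the instance. We complete the core to a correctly distributed instance, on few enough variables that $\mathcal A$ fits.

Estimates on random hypergraphs are deferred to Appendices A and B. The shallow-depth half of Corollary 1.5 is in Appendix C.

### 1.4 Related work

**Universality and global control.** Computing with global pulses goes back to Lloyd [Llo93]. Lloyd [Llo18] and Morales, Biamonte, and Zimborás [MBZ20] prove that QAOA-type evolutions are universal for specially designed cost Hamiltonians.

The closest work is that of Mao, Yuan, Allcock, and Zhang [MYAZ25]. They show that on $G(n,\frac12)$, the Lie algebra of the Max-Cut QAOA is with high probability that of the multi-angle QAOA. Recursive splitting by degree parities is their idea, and Lemma 3.1 is a version of it with costs. A statement about the Lie algebra does not bound the depth, and it lets the pulses depend on the graph. Theorem 1.3 needs one polynomial-length sequence for almost all instances, and sparse instances have many automorphisms. The moves in Section 4.1 are standard for Pauli Lie algebras [ACEB24].

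**Performance of the QAOA.** Analyses on random CSPs and spin glasses mostly take $n\to\infty$ at fixed depth [BGMZ22, BKS+26]. In that order of limits, a recent preprint shows that the QAOA approaches the Sherrington–Kirkpatrick optimum [Ope26]. Such circuits remain subject to overlap gap obstructions. Depth lower bounds for specially constructed objectives appear in [Dep26].

**Small-space computation.** We use Barrington's theorem [Bar89] in the one-qubit form of [ASV06], Chistov's determinant formula [Chi85], and the idea of computing with borrowed memory [BCKLS14]. The narrow algorithm behind Corollary 1.5 is Prange's [Pra62].

## 2 Typical instances

Put $d=k\alpha$, $\Delta=\lceil d/2\rceil$, and $\eta=e^{-d/20}$. A quantity is *small* if it is at most $e^{-cd}$ for an absolute constant $c>0$, once $\alpha_0$ and then $n$ are large. Bounded sums of small quantities, their square roots, and their multiples by fixed powers of $d$ are small. Note that $k\le d$. Constants in $O(\cdot)$ and exponents of polynomials may depend on $k$ and $\alpha$.

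The *factor graph* $G$ has sides $V$ and $E$, and joins each clause to its variables. We call its vertices *nodes*, measure distances in $G$, and write $\mathsf B_v(\ell)$ for the ball of radius $\ell$ around $v$.

The *core* $K$ is what remains after repeatedly deleting a variable of degree less than $\Delta$ together with its clauses.

**Proposition 2.1.** *With high probability, the following hold.*

1. *All degrees are at most $\log n$, and $\sum_{v\in V}|\mathsf B_v(4)|^2\le d^9n$. The ball $\mathsf B_v(6)$ is a tree for all but $o(n)$ variables. For any fixed $C'$, every ball of radius $C'\log\log n$ has at most one cycle.*
2. *The core omits at most $\eta n$ variables and at most $k\eta m$ clauses.*
3. *Every set of non-core variables that is connected through shared clauses has fewer than $\log n$ elements. The number of rooted ordered subtrees of $G$ with at most $2\log n$ nodes is polynomial.*
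4. *Every sub-hypergraph of minimum degree at least $d/3$ that omits at most $10^{-7}m$ clauses is connected and has diameter $O(\log n)$.*
5. *The clause–variable incidence matrix has rank at least $(1-d\eta)n$ over $\mathbb F_2$.*

The proof is in Appendix A. We assume these properties from now on.

## 3 Addressing nodes with global pulses

Attach a Pauli operator to each node by $P_v=X_v$ and $P_e=s_e\prod_{v\in e}Z_v$. Two of these anticommute exactly when their nodes are adjacent. For a set $S$ within one side, define
$$P_S=\prod_{x\in S}P_x,\qquad R_S(\theta)=\exp\Big(i\theta\sum_{x\in S}P_x\Big).$$
Let $\mathrm{odd}(S)$ be the set of nodes on the other side that have an odd number of neighbors in $S$.

A *program* is a sequence of pulses $R_V(\theta)$ and $R_E(\theta)$, and its *cost* is its length. It may depend on $n$ and on random *coins*, but not on the instance. A program of cost $p$ is a QAOA circuit of depth at most $p$, and its inverse is also a program. We ignore the global phase of a program. *Efficient* means of polynomial cost, or of polynomial size for the selectors defined below.

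### 3.1 Strings, tests, and selectors

In this section, a "set" is a rule that picks a subset of one side from the hypergraph and the coins.

A set $S$ is a *string* of cost $c$ if a program of cost $c$ implements $P_S$ on every instance. We then call $\mathrm{odd}(S)$ a *test* of cost $c$. Strings and tests are closed under symmetric difference, and costs add.

A set $M$ is a *selector* if, on its side,
$$1_M=\sum_j\lambda_j(-1)^{1_{\mathrm{odd}(S_j)}}$$
for strings $S_j$ and instance-independent reals $\lambda_j$. Its *size* is $\sum_j(1+2\,\mathrm{cost}(S_j))$. Sizes add under disjoint union, at most multiply under intersection, and grow by one under complement.

**Lemma 3.1.**

1. *If $M$ is a selector, then $R_M(\theta)$ has a program of cost $\mathrm{size}(M)$. In particular, $M$ is a string.*
2. *A Boolean function of $\ell$ tests of cost at most $c$ is a selector of size at most $2^\ell(1+2\ell c)$.*
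3. *Let $S$ be a string, $M$ a selector on the other side, and $S'=\mathrm{odd}(S)\cap M$. Then*
$$P_S\,R_M(\pi/4)\,P_S\,R_M(-\pi/4)=(-i)^{|S'|}P_{S'}.\tag{1}$$
*So $S'$ is a string of cost $2\,\mathrm{cost}(S)+2\,\mathrm{size}(M)$.*

*Proof.* Conjugation by $P_S$ negates $P_x$ exactly when $x\in\mathrm{odd}(S)$. For part 1, conjugate the pulse of angle $\lambda_j\theta$ on the side of $M$ by $P_{S_j}$, and multiply these commuting operators over $j$. Taking $\theta=\pi/2$ gives $P_M$. Part 2 is the Fourier expansion of the Boolean function. The left side of (1) equals $R_{S'}(-\pi/2)$. ∎

Part 2 handles only $O(\log n)$ tests. Random linear hashing lets us combine more.

**Lemma 3.2.** *Take $N$ tests on one side, and let $t(x)\in\mathbb F_2^N$ record which of them contain $x$. Fix a nonempty $\mathcal L\subseteq\mathbb F_2^N$ and $\zeta\in(0,1)$. There is a random selector that contains every $x$ with $t(x)\in\mathcal L$, and contains any other given node with probability at most $\zeta$. It is a Boolean function of $\ell=\lceil\log_2(|\mathcal L|/\zeta)\rceil$ symmetric differences of the tests.*

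*Proof.* Take $\{x:Ht(x)\in H\mathcal L\}$ for a uniformly random $H\in\mathbb F_2^{\ell\times N}$. ∎

With $\mathcal L=\{0\}$, this shows that a union of polynomially many efficient tests equals an efficient selector, except with probability an arbitrarily small inverse polynomial. We form only polynomially many such unions, so we may assume that all of them are correct.

### 3.2 Names

Let $V_1=\mathrm{odd}(E)$ be the set of variables of odd degree, and let $V_0=V\setminus V_1$. We use two integers $q,q'=\Theta(\log\log n)$, chosen in Appendix B, and put $L=2(q+q')$.

For $b\in\{0,1\}^q$, let $T_b$ be the set of variables that start an odd number of walks of length $L$ whose last $q$ variables have degree parities $b_1,\dots,b_q$. This is an efficient test by Lemma 3.1. Indeed, put $S_q=V_{b_q}$ and $S_i=\mathrm{odd}(\mathrm{odd}(S_{i+1}))\cap V_{b_i}$, and apply $\mathrm{odd}$ to $S_1$ a further $2q'+2$ times.

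The *name* of a variable is a random linear hash of its memberships in the $T_b$, with $\lceil3\log_2(n+m)\rceil$ bits. The set $N_a$ of variables named $a$ is an efficient selector. The name of a clause is a similar hash of its memberships in the tests $\mathrm{odd}(N_a)$, and we use the notation $N_a$ for clause names too. There are polynomially many names. With high probability, hashing creates no collisions.

Let $U_0$ contain all nodes. Let $U_{i+1}$ contain the variables with at least $\Delta$ neighbors in $U_i$ and the clauses with $k$ neighbors in $U_i$. These sets decrease, and they all contain $K$. Put $t=L+6$.

**Proposition 3.3.** *With high probability, no node of $U_t$ shares its name with any other node on its side of $G$.*

The proof is in Appendix B.

### 3.3 Relays and addresses

A *trial* of length $\ell$ is a list of masks $M_1,\dots,M_{\ell-1}$, each an independent, uniformly random union of name classes. Started from a string $S_0$, it produces the strings $S_i=\mathrm{odd}(S_{i-1})\cap M_i$. Its *outcome* is the test $\mathrm{odd}(S_{\ell-1})$.

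We draw $2^\ell n$ trials of each length $\ell$ up to the diameter bound in Proposition 2.1(4). If $S_0$ is efficient, then so are all outcomes, by Lemma 3.1(3).

**Lemma 3.4.** *With high probability, whenever $x$ and $y$ are joined by a walk in $K$ of one of these lengths, some trial started from $\{x\}$ has $y$ in its outcome. This remains true if all masks are intersected with a set, chosen independently of the trials, that contains the walk.*

*Proof.* Membership of $y$ in the outcome is the parity of the number of walks from $x$ to $y$ that respect the masks. This is a multilinear polynomial over $\mathbb F_2$, of degree less than $\ell$, in the coins of the masks. Core nodes have unique names, so the monomial of the given walk appears exactly once. The polynomial is therefore nonzero, and it equals $1$ with probability at least $2^{-\ell}$. All trials fail with probability at most $e^{-n}$. ∎

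For a selector $S$, let $\mathrm{relay}(S)$ be the union of the outcomes of all trials started from all the sets $S\cap N_a$. On each side, this is a union of polynomially many tests. It satisfies
$$S=\varnothing\ \Rightarrow\ \mathrm{relay}(S)=\varnothing,\qquad S\cap K\ne\varnothing\ \Rightarrow\ \mathrm{relay}(S)\supseteq K.\tag{2}$$

Names that are shared by several nodes must now be disabled.

**Proposition 3.5.** *There are efficient selectors $\mathrm{ad}(a)\subseteq N_a$ such that, with high probability, each has at most one element and every core node lies in one of them.*

*Proof.* We imitate the recursion for $U_i$ with one-sided error. Let $W_0$ contain all nodes. Given $W_i$, color each node by $\ell$ fresh random linear combinations of the bits of its name. Form one test $\mathrm{odd}(W_i\cap\text{color class})$ for each color. Apply Lemma 3.2 to the vectors of weight less than $\Delta$ on the variable side, and less than $k$ on the clause side. Let $W_{i+1}$ be the complement of the resulting selector.

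The weight of a node's vector is at most its number of neighbors in $W_i$. Hence $W_i\subseteq U_i$ always.

Suppose a core variable has $\Delta$ core neighbors in $W_i$, or a core clause has $k$. If distinct names among its neighbors receive distinct colors, each of these core neighbors contributes a $1$ to its vector. So the node misses $W_{i+1}$ with probability at most $2^{-\ell}\log^2n+\zeta$.

Unrolling $t$ rounds from one core node involves at most $t(\Delta+k)^t=\mathrm{polylog}(n)$ such events. We can thus take $2^\ell$ and $1/\zeta$ polylogarithmic, and have each core node in $W_t$ with probability at least $1/2$.

Each $W_i$ and each color class is a Boolean function of $O(\log\log n)$ tests. The costs therefore obey $c_{i+1}\le\mathrm{polylog}(n)\,(c_i+c_*)$, where $c_*$ bounds the cost of the tests that define names. Since $t=O(\log\log n)$, the selector $W_t$ is efficient.

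Take $n$ independent copies $W_t^{(j)}$, which cover $K$ with high probability, and put
$$\mathrm{ad}(a)=N_a\cap\bigcup_j\mathrm{relay}\big(W_t^{(j)}\cap N_a\big).$$
If this set is nonempty, then $N_a$ meets $U_t$, so $|N_a|=1$. By (2), it equals $N_a$ when $a$ names a core node. ∎

A node that lies in some $\mathrm{ad}(a)$ is *addressed*.

## 4 A quantum computer inside the instance

### 4.1 The processor

For a selector $S$, define the selector
$$\mathrm{first}(S)=\bigsqcup_a\Big[(S\cap N_a)\setminus\mathrm{relay}\Big(S\cap\bigcup_{a'<a}N_{a'}\Big)\Big].$$
If $S$ is a nonempty subset of $K$, then (2) shows that $\mathrm{first}(S)$ is the single node of $S$ with the least name.

Call a variable $v$ *good* if $\mathsf B_v(6)$ is a tree and $\mathsf B_v(4)\subseteq K$. By Proposition 2.1 and Cauchy–Schwarz, at most $d^5\sqrt\eta\,n$ variables are not good. Sample each variable name with probability $\eta^{-1/4}/n$, and let $S$ be the union of the corresponding sets $\mathrm{ad}(a)$. Except with small probability, $S$ is nonempty and all its members are good. Let $\{o\}=\mathrm{first}(S)$.

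A bounded number of further uses of $\mathrm{odd}$ and $\mathrm{first}$ gives efficient selectors for the following single nodes:

- four distinct clauses $c_1,\dots,c_4$ containing $o$;
- a variable $v_i\in c_i\setminus\{o\}$ for each $i$;
- a clause $e_i\ne c_i$ containing $v_i$, for $i=1,2$.

The *processor* consists of two qubits, whose $X$ and $Z$ operators are $X_{v_i}$ and $P_{e_i}$ for $i=1,2$. We work in the subspace $X_{v_3}=1$, which contains the initial state.

The construction *succeeds* if the election above works and all high-probability events of Sections 2–4 hold. This depends only on the hypergraph and the coins, and it fails with small probability. An operation is *available* if it preserves the working subspace, and a single efficient program implements it there whenever the construction succeeds.

For an operator $Q$ that commutes with the processor, write $\Lambda(Q)$ for $Q$ controlled by processor qubit 1.

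**Lemma 4.1.** *Every two-qubit gate on the processor is available, and so is $\Lambda(X_{v_4})$.*

*Proof.* Lemma 3.1 gives all one-qubit gates on the processor, and rotations about $X_{v_4}$ and $X_o$.

Represent a product of the $P_x$, up to phase, by its set of nodes. Conjugation by $R_{\{x\}}(\pi/4)$ toggles $x$ if $x$ has an odd number of neighbors in the set. For $i\in\{2,4\}$, such moves give
$$\{o\}\to\{o,c_1,c_3,c_i\}\to\{c_1,c_3,c_i\}\to\{c_1,c_3,c_i,v_1,v_3,v_i\}\to\{v_1,v_3,v_i\}.$$
The resulting sign depends only on the commutation relations, so it is known in advance. We obtain all rotations about $X_{v_1}X_{v_3}X_{v_i}$, which equals $X_{v_1}X_{v_i}$ on the working subspace. Together with the earlier rotations, these generate the stated gates. ∎

### 4.2 Readable bits

The *machine* is a collection of qubits on which all two-qubit gates are available. For now it is just the processor.

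A bit $b$, depending on the instance and the coins, is *readable* if $X^b$ on a machine qubit is available. This is an operator identity, so a bit can be read in the middle of any computation. A family of bits is readable if this holds with a common polynomial bound on the cost.

**Lemma 4.2.** *If $b$ is readable, then $U^b$ is available for every two-qubit gate $U$ on the machine. Every $\mathsf{NC}^1$ function of polynomially many readable bits is readable.*

*Proof.* We have $e^{i\theta Z}X^be^{-i\theta Z}X^b=e^{2i\theta bZ}$. Up to phase, $U$ is a product of conjugates of one-qubit $Z$-rotations, which proves the first claim.

One-qubit gates modulo phase form $SO(3)$. This group contains a copy of $A_5$ that includes $X$. Barrington's theorem [Bar89] writes $X^{F(b_1,b_2,\dots)}$, for $F\in\mathsf{NC}^1$, as a polynomial-length product in $A_5$ in which each factor depends on one $b_i$. ∎

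We freely use that counting, sorting, table lookup, and iterated integer multiplication have polynomial-time constructible $\mathsf{NC}^1$ circuits [BCH86]. The last of these also gives iterated multiplication of polynomials over $\mathbb F_2$. Each use of Lemma 4.2 multiplies the cost by a polynomial, and we nest it to a depth that does not depend on $n$.

### 4.3 Reaching the other nodes

A node is *free* if it is neither equal nor adjacent to any of $v_1,v_2,v_3,e_1,e_2$. The free nodes on each side form an efficient selector. Their operators commute with the processor and with $X_{v_3}$.

Obtain $K^\circ$ from $K$ by deleting the variables of $e_1\cup e_2\cup\{v_3\}$ together with their clauses. It consists of free nodes and contains $v_4$. Since $\mathsf B_o(6)$ is a tree, each remaining variable loses at most three clauses. So $K^\circ$ is connected with diameter $O(\log n)$, by Proposition 2.1(4).

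Start fresh trials from $\{v_4\}$, with all masks restricted to free nodes. A node is *live* if it is free, addressed, and in the outcome of one of these trials. By Lemma 3.4, all nodes of $K^\circ$ are live.

A set of addressed nodes is *readable* if its indicator bits, indexed by names, are readable.

**Lemma 4.3.** *The set of live nodes is readable. For every readable set $S$ of live nodes on one side, $\Lambda(P_S)$ is available.*

*Proof.* For sets $S,M$ of free nodes and any phase $\omega$, equation (1) gives
$$\Lambda(\omega P_S)^\dagger\,R_M(\pi/4)\,\Lambda(\omega P_S)\,R_M(-\pi/4)=\Lambda\big((-i)^{|S'|}P_{S'}\big).$$
Starting from $\Lambda(X_{v_4})$, we can therefore run every trial in controlled form at polynomial cost.

Fix a name $a$. End each trial that finishes on the side of $a$ with one more mask: the free part of $\mathrm{ad}(a)$, minus the outcomes of all earlier trials. If $a$ addresses a live node $x$, exactly one trial ends with $\{x\}$, and the others end with $\varnothing$. The product over trials is then $\Lambda(-iP_x)$. For any other $a$, the product is the identity.

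The square of this product is $Z$ on qubit 1 if $a$ addresses a live node, and is the identity otherwise. So liveness is readable, and a conditioned phase gate turns $\Lambda(-iP_x)$ into $\Lambda(P_x)$.

Finally, let $b$ be readable. The operator $\big(\Lambda(P_x)\,\mathrm{CNOT}_{2\to1}^b\big)^2$ applies $P_x^b$ controlled by qubit 2. Exchange the two qubits, and multiply over all names. ∎

**Corollary 4.4.** *Let $S_i$ and $T_i$ be readable sets of live variables and live clauses, respectively. If the pairs $(P_{S_i},P_{T_i})$ satisfy the commutation relations of the operators $(X,Z)$ of distinct qubits, then these qubits and the processor form a machine.*

*Proof.* Let $H$ be the Hadamard gate on qubit 1. Then $\Lambda(P_{S_i})\,H\Lambda(P_{T_i})H\,\Lambda(P_{S_i})$ swaps the $i$th qubit with qubit 1. To apply a gate, swap its qubits into the processor, apply it, and swap them back. ∎

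### 4.4 Memory and the core

The selector $\{v_1\}\cap\mathrm{relay}\big(\mathrm{ad}(a)\cap\mathrm{odd}(\mathrm{ad}(a'))\big)$ is either empty or $\{v_1\}$, so it defines a readable bit. By (2), this bit is $1$ only if $a$ and $a'$ address adjacent nodes, and it is $1$ for every edge of the core. A clause is *visible* if all $k$ of its edges are reported in this way. The visible clauses form a readable hypergraph $G'$ with $K\subseteq G'\subseteq G$.

*Mark* each variable name independently with probability $\eta$. A marked live variable $v$ is *usable* if it lies in a live visible clause that has no other marked variable. Let $e(v)$ be the first such clause.

The pairs $(X_v,P_{e(v)})$ are distinct qubits, and the $i$th pair in name order is readable by counting. Fix one clause of $K^\circ$ at each variable of $K^\circ$. That clause makes the variable usable with probability $\eta(1-\eta)^{k-1}$, and each mark affects $O(\log n)$ of these events. By Chebyshev's inequality, with high probability there are at least $\eta n/2$ usable variables. Likewise, at most $2k\eta m$ core clauses contain a marked variable.

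We add the first $\lfloor\eta n/2\rfloor$ pairs to the machine as its *memory*. We reserve $\lceil\sqrt n\,\rceil$ of them as *scratch*, and rotate these from $|+\rangle$ to $|0\rangle$. From now on, the working subspace also requires the scratch to be $|0\cdots0\rangle$. Only the next lemma uses the scratch.

**Lemma 4.5.** *The core is readable.*

*Proof.* The core of $G'$ is $K$. We claim that a variable of $G'$ lies outside $K$ exactly when it belongs to a connected set of fewer than $\log n$ variables that can be deleted from $G'$ one at a time, each having degree less than $\Delta$ at its turn.

Such a set is clearly disjoint from $K$. Conversely, take the component of the variable among the non-core variables of $G'$. It has fewer than $\log n$ elements by Proposition 2.1(3). Its clauses contain no other non-core variable, so it can be deleted on its own.

By Proposition 2.1(3), backtracking over subtrees checks this condition in polynomial time and polylogarithmic space. A computation with time $T$ and space $S$ has a reversible simulation with time $\mathrm{poly}(T)$ and space $O(S\log T)$ that leaves only the answer [Ben89]. Run this simulation in the scratch, answering its queries to $G'$ with conditioned gates. This implements $X^b$ for the answer $b$ and restores the scratch. Finally, a visible clause is in $K$ exactly when all of its variables are. ∎

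### 4.5 Linear algebra in borrowed memory

**Lemma 4.6.** *Fix $\delta>0$, and suppose the machine has $\delta n$ qubits outside the scratch. If a polynomial-size matrix $Y$ over $\mathbb F_2$ has readable entries and rank at most $n$, then its rank is readable.*

*Proof.* Put $N=\lfloor\delta n/3\rfloor$.

*Small determinants.* Let $A$ be a readable $N\times N$ matrix, with leading $j\times j$ block $A_j$. Define polynomials over $\mathbb F_2$ by $F_{-1}=0$, $F_0=1$, and $F_{i+1}(x)=xF_i(x)+F_{i-1}(x)$.

On two $j$-bit registers, the map $\Gamma(y,y')=(A_jy+y',y)$ is a product of conditioned CNOTs and swaps. If $u_j$ is the $j$th unit vector, the first component of $\Gamma^i(u_j,0)$ is $F_i(A_j)u_j$.

Apply $\Gamma^i$, add coordinate $j$ of the first register to a target qubit, and apply $\Gamma^{-i}$. Then flip $y_j$, repeat these steps, and flip $y_j$ back. By linearity, the net effect is to add $F_i(A_j)_{jj}$ to the target, whatever the registers hold. So these bits are readable.

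Let $\phi_j(z)=\det((1+z^2)I+zA_j)$, with $\phi_0=1$. We have $\sum_iF_i(A_j)z^i=((1+z^2)I+zA_j)^{-1}$. As in [Chi85], Cramer's rule gives
$$\prod_{j=1}^N\sum_{i\ge0}F_i(A_j)_{jj}\,z^i=\prod_{j=1}^N\frac{\phi_{j-1}}{\phi_j}=\frac1{\phi_N}.$$
Let $D$ be the least power of two above $2N$. Since $\phi_N(0)=1$, we have $\phi_N^D\equiv1$, and hence $\phi_N\equiv(1/\phi_N)^{D-1}\pmod{z^D}$. As $\deg\phi_N<D$, the polynomial $\phi_N$ is readable by iterated multiplication. So is $\det A=\phi_N(1)$. Smaller matrices are padded with an identity block.

*Small ranks.* Let $r\le N$. For uniformly random matrices $U,W$ such that $UYW$ is $r\times r$, the determinant of $UYW$ vanishes if $\mathrm{rank}\,Y<r$. Otherwise it equals $1$ with probability at least $1/16$. By a union bound, a polynomial-length random list of pairs $(U,W)$ detects rank at least $r$ for every matrix of these dimensions, except with probability $e^{-n}$. Thus $\min(\mathrm{rank}\,Y,N)$ is readable. The same holds for every readable submatrix.

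*All ranks.* Let $r=\min(\mathrm{rank}\,Y,N-1)$. By comparing truncated ranks of prefixes, we read the first $r$ independent rows, and then the first $r$ independent columns within those rows. The entries of the Schur complement of this invertible minor are determinants of size $r+1$, so they are readable. The Schur complement has rank $\mathrm{rank}\,Y-r$. After $\lceil n/(N-1)\rceil=O(1)$ repetitions, nothing remains.

Nested calls can use the same registers, because each call works on arbitrary contents and restores them. ∎

Lemmas 4.2 and 4.6 use only two-qubit gates and the gates $X^b$. They therefore also apply to the circuits of Definition 1.2.

## 5 Running a narrow algorithm

### 5.1 The data register

Let $E_1$ be the set of live core clauses whose variables are all live, unmarked, and outside the clauses $e(v)$ of the scratch. This set is readable. It omits only a small fraction of $E$, by Proposition 2.1 and Section 4.4. By Proposition 2.1(5), its incidence matrix has rank at least $(1-\kappa)n$ for a small constant $\kappa>0$.

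Take the first row basis and the first column basis $\Pi$ of this matrix. We call the variables in $\Pi$ *pivots*. The two bases meet in an invertible submatrix. So for each $u\in\Pi$, there is a unique set $y(u)$ of basis clauses with $\mathrm{odd}(y(u))\cap\Pi=\{u\}$. All these sets are readable by Lemma 4.6 and Cramer's rule. Define
$$\widetilde X_u=X_u\prod_{v\text{ in memory}:\ u\in e(v)}X_v,\qquad\widetilde Z_u=P_{y(u)},\qquad g_u=\prod_{e\in y(u)}s_e.$$

Let $E_2$ be the set of clauses in $E_1$ whose variables are all pivots. By Cauchy–Schwarz, the non-pivots have total degree at most $d^5\sqrt\kappa\,n$. So $E_2$ also omits only a small fraction of $E$.

**Lemma 5.1.** *The pairs $(\widetilde X_u,\widetilde Z_u)$ are further machine qubits, initially in the state $|+\rangle$. For $e\in E_2$, the sign $s'_e=s_e\chi_e(g)$ is readable, and*
$$P_e=s'_e\prod_{u\in e}\widetilde Z_u.\tag{3}$$

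*Proof.* Clauses in $E_1$ have no marked variables. So $\widetilde Z_u$ commutes with the memory, and it anticommutes with $\widetilde X_{u'}$ exactly when $u=u'$. The extra factors in $\widetilde X_u$ make it commute with each $P_{e(v)}$ of the memory. Every individual factor of these operators commutes with the scratch, so Corollary 4.4 applies. Also, $\widetilde X_u$ fixes the initial state.

Two vectors in the row space that agree on $\Pi$ are equal. Hence $\prod_{u\in e}\widetilde Z_u=\chi_e(g)\prod_{u\in e}Z_u$, which gives (3). The available operator $\Lambda(P_e\prod_{u\in e}\widetilde Z_u)$ is then $Z$ on qubit 1 if $s'_e=-1$, and is the identity otherwise. ∎

### 5.2 Rebuilding the input

Put $n'=\lfloor(1-2\kappa)n\rfloor$ and $m'=\lfloor\alpha n'\rfloor$. For Max-$k$-XOR, let $h$ assign a fresh uniform sign to each variable name. For Max-Cut, let $h=g$. This is readable, because $g_u=(-1)^{|y(u)|}$ in that case.

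**Lemma 5.2.** *There is a random instance $\mathcal J$ on $n'$ variables, within total variation distance $o(1)$ of Definition 1.1, with the following properties whenever the construction succeeds.*

1. *Some variables of $\mathcal J$ are identified with distinct variables of $K$. Both $\mathcal J$ and this identification are readable.*
2. *Outside an event of probability $o(1)$, all but a small fraction of the clauses of $\mathcal J$ are copies of distinct clauses $e\in E_2$, with sign $s'_e\chi_e(h)$. We call these clauses faithful.*

*Proof.* *Completing the core.* Condition on the variable set of the core and on the positions of its clauses in the list. The core is then uniform among hypergraphs of minimum degree at least $\Delta$ with these labels. It is also independent of the other clauses. Indeed, those clauses all contain a non-core variable, and they alone determine whether the non-core variables can be deleted.

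Use coins to draw a table of $n^4$ independent random hypergraphs on $n$ variables, and precompute their cores. Select the first whose core has the same numbers of variables and clauses as $K$. There are $O(n^2)$ possible pairs of numbers, so a match exists with probability $1-O(n^{-2})$.

Replace its core by $K$, using uniformly random bijections on variables and on clauses. These bijections come from fresh random orderings of the names. By the independence above, the resulting hypergraph $G''$ has the law of $G$, up to $o(1)$ in total variation.

*Shrinking.* Keep the clauses of $G''$ that lie inside $[n']$. With high probability, there are $((1-2\kappa)^k+o(1))m<m'$ of them. Add uniformly random new $k$-subsets of $[n']$ until there are $m'$, and shuffle the list. This gives the required hypergraph law. The added clauses and the clauses that do not come from $E_2$ form a small fraction of the list.

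*Signs.* Give the copy of $e\in E_2$ the sign $s'_e\chi_e(h)=s_e\chi_e(gh)$. Give every other clause a fresh sign from the model. For Max-$k$-XOR, $gh$ is uniform and independent of $s$, so all signs are independent and uniform given the hypergraph. For Max-Cut, they are all $-1$.

Each step consists of counting, sorting, and table lookups on readable bits and coins, so Lemma 4.2 applies. If the construction fails, we define $\mathcal J$ in the same way from auxiliary uniform bijections and fresh signs. This keeps the law of $\mathcal J$ correct without conditioning on success. ∎

### 5.3 Proofs of the main results

*Proof of Theorem 1.3.* For large $n$, the circuit of $\mathcal A$ for $n'$ variables uses at most $(1-\kappa)n\le|\Pi|$ qubits. If a variable of $\mathcal J$ is identified with a pivot $u$, place its output qubit on the data qubit $(\widetilde X_u,\widetilde Z_u)$. Place the other qubits of $\mathcal A$ on the unused pivots, in name order. This placement is readable.

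Rotate these qubits to $|0\rangle$, and run $\mathcal A$ on input $\mathcal J$, gate by gate. Then flip each data qubit $u$ with $h_u=-1$. The total cost is polynomial.

By (3), a faithful clause $e$ now has
$$\langle P_e\rangle=s'_e\,\chi_e(h)\,\mathbb E[\chi_e(x)],$$
where $x$ is the output of $\mathcal A$ on $\mathcal J$. So the final QAOA measurement satisfies $e$ with exactly the probability that $\mathcal A$ satisfies the copy of $e$.

Let $\nu_{n'}$ be the expected satisfying fraction of $\mathcal A$ on $n'$ variables. Averaged over the instance and the coins, the satisfying fraction of our program is at least
$$\frac{m'}{m}\,\nu_{n'}-\Pr[\text{failure}]-\frac{\mathbb E[\#\{\text{unfaithful clauses}\}\,1_{\text{success}}]}{m}-o(1).$$
This is $\nu_{n'}$ minus a small quantity. For each $n$, fix coins that do at least as well as the average. The resulting schedule has the claimed value.

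For the converse, fix a position in the clause list, a $k$-set, and a sign. The event that this signed clause occupies that position is an $\mathsf{NC}^1$ function of the input. By Lemma 4.2, we can condition the corresponding rotation on this event. Multiplying over all choices implements $e^{-i\gamma C}$, up to phase, with polynomially many gates. ∎

*Proof of Corollary 1.4.* If $\mathsf{NP}\subseteq\mathsf{SC}$, then $\mathsf P^{\mathsf{NP}}=\mathsf{SC}$. Each bit of the lexicographically first optimal assignment is then computable in $\mathsf{SC}$. By [Ben89], this gives a narrow algorithm that always finds the optimum. Theorem 1.3 now contradicts the hypothesis. ∎

*Proof of Corollary 1.5.* Prange's algorithm satisfies the first row basis of the incidence matrix, setting the variables outside the first column basis to $1$. Each output bit is obtained from ranks by Cramer's rule. By Lemma 4.6 the algorithm is narrow, since it can borrow the output qubits as its memory.

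Each clause outside the basis has an independent sign, and so is satisfied with probability $1/2$. By Proposition 2.1(5), the value is at least $\frac12+\frac{1-d\eta}{2\alpha}$. Apply Theorem 1.3 with $k$ large. The bound at shallow depth is Proposition C.1. ∎

*Proof of Corollary 1.6.* Let $x^*$ be an optimal assignment. Angles that depend on the instance can prepare the data register with $\widetilde Z_u=g_ux^*_u$, at a fixed polynomial cost. By (3), the output then satisfies the same clauses of $E_2$ as $x^*$ does. ∎

## 6 Open questions

Theorem 1.3 does not say whether the QAOA has a quantum advantage. It reduces that question, for fixed angles in these models, to the same question about narrow circuits. Can a narrow algorithm exceed the extended Parisi value of [CHM23] when $k$ is fixed and $\alpha\to\infty$?

Our addressing scheme needs each clause to be a single Pauli operator, and it needs the degrees to fluctuate. Other predicates, such as $k$-SAT, require a different first step.

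Our depth is a very large polynomial. It would be interesting to characterize the QAOA at polylogarithmic or near-linear depth in a similar way.

## References

[ACEB24] G. Aguilar, S. Cichy, J. Eisert, L. Bittel. Full classification of Pauli Lie algebras. arXiv:2408.00081.

[AK97] N. Alon, N. Kahale. A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.*, 1997.

[ASV06] A. Ambainis, L. Schulman, U. Vazirani. Computing with highly mixed states. *J. ACM*, 2006.

[Bar89] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. *J. Comput. Syst. Sci.*, 1989.

[BCH86] P. Beame, S. Cook, H. Hoover. Log depth circuits for division and related problems. *SIAM J. Comput.*, 1986.

[BCKLS14] H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.

[Ben89] C. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.

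[BGMZ22] J. Basso, D. Gamarnik, S. Mei, L. Zhou. Performance and limitations of the QAOA at constant levels on large sparse hypergraphs and spin glass models. arXiv:2204.10306.

[BKS+26] S. Boulebnane et al. Decoupling of the QAOA into independent spin-boson systems and high-depth performance on pure and mixed spin glasses. arXiv:2609.40309.

[CGPR19] W.-K. Chen, D. Gamarnik, D. Panchenko, M. Rahman. Suboptimality of local algorithms for a class of max-cut problems. *Ann. Probab.*, 2019.

[Chi85] A. Chistov. Fast parallel calculation of the rank of matrices over a field of arbitrary characteristic. *FCT*, 1985.

[CHM23] A. Chen, N. Huang, K. Marwaha. Local algorithms and the failure of log-depth quantum advantage on sparse random CSPs. arXiv:2310.01563.

[CLSS22] C.-N. Chou, P. Love, J. S. Sandhu, J. Shi. Limitations of local quantum algorithms on random Max-$k$-XOR and beyond. *ICALP*, 2022.

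[Dep26] The power of depth in QAOA. arXiv:2612.17208.

[FGG14] E. Farhi, J. Goldstone, S. Gutmann. A quantum approximate optimization algorithm. arXiv:1411.4028.

[FGG20] E. Farhi, D. Gamarnik, S. Gutmann. The quantum approximate optimization algorithm needs to see the whole graph: a typical case. arXiv:2004.09002.

[GM26] M. Goh, T. Müller. The overlap gap property: separating quantum and quantum-inspired approximate optimization algorithms. arXiv:2609.35131.

[HS22] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.

[JMSS23] C. Jones, K. Marwaha, J. S. Sandhu, J. Shi. Random Max-CSPs inherit algorithmic hardness from spin glasses. *ITCS*, 2023.

[Llo93] S. Lloyd. A potentially realizable quantum computer. *Science*, 1993.

[Llo18] S. Lloyd. Quantum approximate optimization is computationally universal. arXiv:1812.11075.

[MBZ20] M. Morales, J. Biamonte, Z. Zimborás. On the universality of the quantum approximate optimization algorithm. arXiv:1909.03123.

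[MYAZ25] R. Mao, P. Yuan, J. Allcock, S. Zhang. QAOA-MaxCut has barren plateaus for almost all graphs. arXiv:2512.24577.

[Ope26] OpenAI. QAOA attains the SK ground-state energy in the thermodynamic-first limit. Preprint, github.com/openai/math, 2026.

[Pra62] E. Prange. The use of information sets in decoding cyclic codes. *IRE Trans. Inf. Theory*, 1962.

[Wei22] A. Wein. Optimal low-degree hardness of maximum independent set. *Math. Stat. Learn.*, 2022.

## A Proof of Proposition 2.1

We may draw the $km$ variable slots independently and uniformly, since Definition 1.1 conditions this model on an event of probability bounded away from zero.

**Part 1.** These are standard facts about sparse random hypergraphs. For the second one, the empirical mean of $|\mathsf B_v(4)|^2$ converges in probability to the corresponding moment of the Poisson Galton–Watson hypertree. That moment is at most an absolute constant times $(dk)^4\le d^8$.

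**Part 2.** Suppose that $s=\lfloor\eta n\rfloor$ variables get deleted. The first $s$ of them meet at most $ds/2$ clauses. For a fixed $s$-set, the number of clauses meeting it is binomial with mean at least $0.9ds$. By the Chernoff bound and a union bound, the probability is at most
$$(en/s)^se^{-ds/12}=e^{-\Omega(n)}.$$
Each deleted variable removes at most $d/2$ clauses, which gives the bound on clauses. The same estimate holds with $O(\log n)$ fewer clauses.

**Part 3.** There are at most $4^N$ shapes of rooted ordered trees with $N$ nodes. A shape with $s$ variables and $s'$ clauses has at most $n^sm^{s'}(k/n)^{s+s'-1}\le nd^N$ expected copies. Markov's inequality gives the polynomial bound.

For the first claim we follow [AK97]. A violation gives a subtree with $s=\lceil\log n\rceil$ variables, all outside $K$, and fewer than $s$ clauses. Fix the labels of such a tree, and condition on its presence. The other clauses remain independent and uniform, and their core is contained in $K$.

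By symmetry and Part 2, all $s$ variables avoid that core with probability at most $\eta^s+e^{-\Omega(n)}$. The expected number of violations is therefore at most
$$2sn(4d)^{2s}\big(\eta^s+e^{-\Omega(n)}\big)=o(1).$$

**Part 4.** Put $\sigma=10^{-3}$. For $x=s/n\le\sigma$, the probability that some $s$-set contains at least $\alpha s/6$ clauses is at most
$$(e/x)^s\,(6ex^{k-1})^{\alpha s/6}\le\big(ex^{d/24-1}\big)^s.$$
Here we used $6ex^{k-1}\le x^{k/4}$. The sum over $s$ is $o(1)$.

In a sub-hypergraph of minimum degree at least $d/3$, a variable set $S$ meets at least $\alpha|S|/3$ clauses. If $|S|\le\sigma n/2$, these clauses must therefore cover more than $2|S|$ variables. So every ball reaches $\sigma n/2$ variables within $O(\log n)$ steps.

A random clause meets both of two fixed sets of that size with probability at least $\sigma^2/4$. Except with probability $4^ne^{-\sigma^2m/32}=o(1)$, every such pair of sets is joined by at least $\sigma^2m/8>10^{-7}m$ clauses. At least one of these clauses lies in the sub-hypergraph.

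**Part 5.** Consider a vector of weight $xn$, and put $y=\min(x,1-x)$. It lies in the kernel with probability at most $((1+e^{-2ky})/2)^m$.

If $2ky>1$, this is at most $0.7^m=o(2^{-n})$. If $2ky\le1$, it is at most $e^{-kym/2}$, while for $y\ge\eta$ there are at most $2e^{(1+d/20)yn}$ such vectors. So with high probability every kernel vector has $y<\eta$. The kernel then has at most $2(e/\eta)^{\eta n}\le2^{d\eta n}$ elements. ∎

## B Proof of Proposition 3.3

It suffices to show that the tests $T_b$ separate each variable of $U_{L+5}$ from every other variable. A clause of $U_{L+6}$ then has uniquely named variables, and any other clause misses one of them.

**A source of independent parities.** Call a clause *pendant* if at least $k-1$ of its variables have degree one. Let $V^*$ be the set of variables that lie in at least two non-pendant clauses. A *whisker* is a pendant clause that contains a variable of $V^*$, called its *anchor*, together with its $k-1$ variables of degree one. The *skeleton* is $G$ with the whiskers removed and the anchors kept.

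Moving anchors within $V^*$ does not change which variables have degree one. It therefore changes neither the pendant clauses nor $V^*$. So, given everything except the anchors, the anchors are independent and uniform in $V^*$. We condition in this way.

With high probability, $|V^*|\ge n/2$, since $V^*$ contains the core variables. There are also $\Theta(n)$ whiskers, by local convergence to the Galton–Watson hypertree. At the price of a factor $O(\sqrt n)$ in probabilities, we may take the whisker counts at the variables of $V^*$ to be independent Poisson variables of mean $\Theta(1)$. Their degree parities are then independent, and each takes either value with probability at least a constant $\rho\in(0,\frac12]$.

Choose $q$ and $q'$ minimal subject to
$$2^{q-1}\ge\log^2n,\qquad2^{q'}\ge\rho^{-q}\log^2n.$$

Define $U_i'$ in the skeleton as $U_i$ was defined in $G$. The set $U_2$ contains no pendant clause and no variable of degree one. It follows that $U_{i+2}\subseteq U_i'\subseteq U_i$, and that all variables of $U_3'$ lie in $V^*$.

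**A private branch.** Fix variables $u\in U'_{L+3}$ and $v\ne u$. If $v$ is a degree-one variable of a whisker, also condition on the anchor of that whisker before Poissonizing, and count the whisker as part of the skeleton.

The ball of radius $2L$ around $u$ has at most one cycle, and $u$ has at least four neighbors in $U'_{L+2}$. Remove $u$ from the ball. At most two of these neighbors lie in the component that meets the cycle, and at most one more lies in the component of $v$. So one of them starts a tree that is attached to $u$ by a single edge and does not contain $v$.

Descend in this tree through nodes of $U'_{L+3-i}$ at depth $i$. Every variable has at least two children of this kind, and every clause has at least one. We thus find $2^{q'}$ disjoint descending paths from depth $2q'+2$ to depth $L$. Each has $q$ variables, all in $V^*$. Call the last variable of a path its *end*.

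A walk of length $L$ from $u$ can reach an end only at its last step, along the unique geodesic. A walk of length $L$ from $v$ cannot reach an end at all: it would stay within the ball, and so would have to pass through $u$.

**Separation.** Expose all whisker counts except those at the ends. With probability at least $1-2^qe^{-\log^2n}$, every word $b'\in\{0,1\}^{q-1}$ occurs as the first $q-1$ degree parities of one of our paths. For $b=(b',1)$, we have
$$1_{T_b}(u)+1_{T_b}(v)\equiv(\text{an exposed quantity})+\sum_{\text{paths spelling }b'}\deg(\text{end})\pmod2.$$
The sums for different $b'$ are nonempty and independent. Each makes the right side odd with probability at least $\rho$. So $u$ and $v$ agree on all tests with probability at most
$$2^qe^{-\log^2n}+(1-\rho)^{\log^2n}.$$
This absorbs the factor $O(\sqrt n)$ and a union bound over all pairs $(u,v)$. ∎

## C Shallow schedules at large arity

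This is a standard overlap gap argument, in the style of [FGG20, Wei22]. We include it because we need $k\to\infty$ at fixed $\alpha$.

**Proposition C.1.** *Fix $\alpha,\epsilon>0$. For all sufficiently large $k$ there is $c'>0$ such that every schedule of depth $p\le c'\log n$ has value at most $\frac12+\epsilon$ on random Max-$k$-XOR.*

*Proof.* Write $\mathrm{corr}(s,x)=\frac1m\sum_es_e\chi_e(x)$. Let $\mathsf H$ be the binary entropy in nats, and use normalized Hamming distance. Choose parameters in this order:

- an integer $J$ with $2^\alpha\big(8/(\epsilon^2J)\big)^{\epsilon\alpha/2}\le e^{-4}$;
- $\rho>0$ with $4J\rho\le1$, $J\,\mathsf H(2\rho)\le1$, and $\mathsf H(\rho)\le\epsilon^2\alpha/4$;
- $k$ with $(1-2\rho)^k\le1/J$;
- $c'$ so small that, with high probability, all balls of radius $4p+4$ have at most $n^{0.1}$ nodes [FGG20, CLSS22].

Start from uniform signs $s^0$. At each step, resample the next $\lceil n^{0.8}\rceil$ signs in cyclic order. A *sweep* is the number of steps needed to resample all signs. Run $J$ sweeps, for $O(n^{0.2})$ steps in total.

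A step does not change the law of the output outside the light cones of the resampled clauses. So we can draw QAOA outputs $x^\tau$ for the signs $s^\tau$ sequentially, with consecutive outputs at distance $o(1)$, and with each output independent of later resamplings.

Suppose the value exceeds $\frac12+\epsilon$. Then, with probability at least $\epsilon/2$ over the hypergraph, the conditional mean of $\mathrm{corr}(s^\tau,x^\tau)$ is at least $3\epsilon/2$. Terms with disjoint light cones are independent, so the conditional variance is $O(n^{-0.9})$. Hence all the correlations are at least $\epsilon$, with probability bounded away from zero.

By Hoeffding's inequality, with high probability no point within distance $\rho$ of $x^\tau$ has correlation at least $\epsilon$ with the signs one or more sweeps later. So we can choose times $0=\tau_1<\dots<\tau_J$ greedily, each the first subsequent time at which the output is at distance at least $\rho$ from all outputs chosen before. Each chosen output after the first is within $2\rho$ of an earlier one. All pairwise distances therefore lie in $[\rho,\frac12]$.

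There are at most $e^{2n}$ such tuples of times and assignments. Fix one, condition on the signs, and draw the variable slots independently. The variables
$$Y_e=\frac1J\sum_is_e^{\tau_i}\chi_e(x^{\tau_i})$$
are then independent, and $\mathbb E Y_e^2\le1/J+(1-2\rho)^k\le2/J$.

If all $J$ correlations are at least $\epsilon$, then $Y_e\ge\epsilon/2$ for at least $\epsilon m/2$ clauses. This has probability at most $2^m(8/(\epsilon^2J))^{\epsilon m/2}\le e^{-3n}$. So with high probability no such tuple exists, which is a contradiction. ∎
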